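# The Price of Sequential Design Is Logarithmic in the Size of the Feature Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimax regret of online learning has a *fixed design* form, where the features are known in advance, and a *sequential* form, where an adversary chooses them as the game unfolds. Wu, Heidari, Grama and Szpankowski asked when the two are comparable. We prove that for binary labels, under logarithmic or absolute loss, the sequential regret of *every* class on a feature space of $n\ge2$ points is at most $C\log n$ times its fixed design regret, at every horizon $T$. The order $\log n$ is optimal for both losses when $T\ge n$. It follows that, under logarithmic loss, the two regrets agree up to a $\mathrm{polylog}(T)$ factor and additive term, uniformly over all classes of 1-Lipschitz predictors on a metric space, exactly when the space has polylogarithmic metric entropy. We also show that fat-shattering and sequential fat-shattering dimensions of the same order do not prevent a polynomial gap. The main tool is a new comparison between martingales and Rademacher sums, proved by repeatedly halving the information retained about the martingale.**

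## I. Introduction

In universal source coding, the worst case minimax regret of a class is the logarithm of its Shtarkov sum [2], which can often be evaluated precisely [3]. The formula extends to prediction with side information when the features are known beforehand [4]. When the features react to past labels, one must work with trees instead of sequences [5], and the answer can change completely. For thresholds on the real line, the log-loss regret rises from order $\log T$ to order $T$.

Wu, Heidari, Grama and Szpankowski [1] showed that fixed design regret is always a lower bound on sequential regret, and that it has the right order for certain generalized linear classes. Their Problem 1 asks under what conditions the two log-loss regrets are of the same order. In particular, it asks whether they agree up to $\mathrm{polylog}(T)$ when the fat-shattering and sequential fat-shattering dimensions are of the same order. We show that this condition is insufficient, and that a condition on the feature space alone suffices for all classes at once.

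*a) The Two Regrets:* Let $\mathcal X$ be a feature space and $\mathcal H\subset[0,1]^{\mathcal X}$ a nonempty class. In round $t$ the learner sees $x_t\in\mathcal X$, predicts $\hat y_t\in[0,1]$, and then sees $y_t\in\{0,1\}$. The loss $\ell(\hat y,y)$ is the logarithmic loss $-\log|1-y-\hat y|$ or the absolute loss $|y-\hat y|$. Put
$$R=\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{h\in\mathcal H}\sum_{t=1}^T\ell(h(x_t),y_t).$$
In the notation of [1], the fixed design and sequential maximal minimax regrets are
$$r_T^*(\mathcal H)=\sup_{x^T}\inf_{\hat y_1}\sup_{y_1}\cdots\inf_{\hat y_T}\sup_{y_T}R,\qquad r_T^a(\mathcal H)=\sup_{x_1}\inf_{\hat y_1}\sup_{y_1}\cdots\sup_{x_T}\inf_{\hat y_T}\sup_{y_T}R.$$

*b) Earlier Comparisons:* Suppose $|\mathcal X|=n$. For $\{0,1\}$-valued classes, the Sauer–Shelah lemma and the regret bounds for finite classes [6] show that $r_T^a/r_T^*$ is $O(\log n)$ under log-loss and $O(\sqrt{\log n})$ under absolute loss. For real-valued classes, Block, Dagan, Golowich and Rakhlin [7] compared the two fat-shattering dimensions on finite domains. Together with chaining [8], this compares the absolute loss regrets up to a factor polylogarithmic in both $n$ and $T$.

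Log-loss is harder, because the usual covering numbers do not determine its regret [9]. Bhatt, Haghtalab and Shetty [10] bounded the sequential log-loss regret on finite domains by a cover at one scale, and noted that the bound may be loose for nonparametric classes. Jia, Polyanskiy and Rakhlin [11] determined the sequential rate up to logarithms when the sequential square-root entropy has exponent at most two. We know of no earlier polylogarithmic comparison of the two log-loss regrets that holds for all classes on a finite domain.

*c) Main Contributions:* Theorem 1 gives $r_T^a\le C\log n\cdot r_T^*$ for both losses. It needs no assumption on the class, and the factor does not depend on $T$. Theorem 2 shows that this order is attained when $T\ge n$. Corollaries 1 and 2 carry the bound to Lipschitz classes on metric spaces and to smoothed adversaries. Theorem 3 answers the shattering question of [1] in the negative. The upper bounds rest on a martingale inequality, Theorem 4. Section II states the results and Section III proves them.

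## II. Main Results

Logarithms are natural, $C$ and $c$ denote positive absolute constants, and $\sigma_1,\sigma_2,\ldots$ are independent uniform signs. Diameters of sets of functions refer to the supremum norm.

We first recall the known expressions for the regrets. A *tree* $\mathbf x$ specifies $x_t$ as a function of $y^{t-1}$ for $t\le T$. Write $p_h(1|x)=h(x)=1-p_h(0|x)$, and set
$$S(\mathcal H|\mathbf x)=\sum_{y^T}\sup_{h\in\mathcal H}\prod_tp_h(y_t|x_t),\qquad \mathscr R(\mathcal H|\mathbf x)=\mathbb E\sup_{h\in\mathcal H}\sum_t\sigma_th(x_t),$$
where $y_t=(1+\sigma_t)/2$ in the second expression. Under log-loss, $r_T^*$ is the supremum of $\log S$ over sequences [2], and $r_T^a$ is its supremum over trees [12, Theorem 3.2]. Under absolute loss the same holds with $\mathscr R$ in place of $\log S$. This follows by backward induction with the prediction that equalizes the two labels (cf. [5], [6, Ch. 8]). Appending rounds does not decrease $S$ or $\mathscr R$.

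**Theorem 1 (Universal Comparison).** *Let $|\mathcal X|=n\ge2$. For every $\mathcal H\subset[0,1]^{\mathcal X}$ and every $T$, under logarithmic or absolute loss,*
$$r_T^*(\mathcal H)\le r_T^a(\mathcal H)\le C\log n\cdot r_T^*(\mathcal H).$$
*Under absolute loss, $\log n$ may be replaced by $\sqrt{\log n\cdot\log\min\{n,2T\}}$.*

Thus, if a feature is stored in $b$ bits, knowing all the features in advance reduces the minimax regret by a factor of at most $O(b)$.

**Theorem 2 (Optimality).** *There is an absolute constant $n_0$ with the following property. For all integers $T\ge n\ge n_0$ and $1\le k\le n^{1/4}$, some finite class $\mathcal H$ on $n$ points, with values in $[1/4,3/4]$, satisfies*
$$r_T^*(\mathcal H)\le Ck,\qquad r_T^a(\mathcal H)\ge ck\log n$$
*under both losses.*

Thresholds on $n$ points give ratios of only $O(\log n/\log\log n)$ under log-loss and $O(\sqrt{\log n})$ under absolute loss. The standard separating example is therefore not extremal.

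We next consider infinite feature spaces.

**Corollary 1.** *Let $\mathcal X$ be a metric space with covering numbers $N(\delta)$. Every class of 1-Lipschitz predictors satisfies, under either loss and whenever $N(\delta)<\infty$,*
$$r_T^a\le C\log(2N(\delta))\,r_T^*+2T\delta.\tag{1}$$
*Under log-loss, the following are equivalent:*

*(i) For some $\kappa$, we have $r_T^a\le(\log T)^\kappa(1+r_T^*)$ for all such classes and all $T\ge3$.*

*(ii) For some $\kappa$, we have $\log N(\delta)\le(\log(1/\delta))^\kappa$ for all small $\delta$.*

For example, any class of $K$-Lipschitz predictors on the unit ball of $\mathbb R^d$, parametric or not, has $r_T^a\le Cd\log(2+KT)\,r_T^*+2$.

In the $s$-smoothed game, $0<s\le1$, the adversary draws each feature from a law with density at most $1/s$ relative to a known probability measure. It chooses these laws and the labels using only what has already been revealed.

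**Corollary 2.** *For every class on any feature space, the minimax expected log-loss regret of the $s$-smoothed game is at most $C\log(2T/s)\,r_T^*+1$.*

Points $x_1,\ldots,x_d$ are *$\gamma$-shattered* by a class if there are numbers $s_i$ such that, for every sign pattern $\epsilon$, some member $v$ satisfies $\epsilon_i(v(x_i)-s_i)\ge\gamma/2$ for all $i$. The largest such $d$ is $\mathrm{fat}_\gamma$. Allowing $x_i$ and $s_i$ to depend on $\epsilon^{i-1}$ defines $\mathrm{sfat}_\gamma$.

**Theorem 3.** *There is a class on a countable feature space with $\mathrm{fat}_\gamma\asymp\mathrm{sfat}_\gamma\asymp1/\gamma$ for $0<\gamma\le1/2$, whose log-loss regrets satisfy $r_T^*=O(T^{1/3})$ and $r_T^a=\Omega(T^{1/2})$.*

We end with the inequality behind Theorem 1. Let $(e_x)$ be the standard basis of $\mathbb R^{\mathcal X}$. For a seminorm on $\mathbb R^{\mathcal X}$ and weights $w:\mathcal X\to(0,1]$, define
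$$\Gamma=\sup\Big\{\mathbb E\Big\|\sum_i\sigma_ie_{x_i}\Big\|:\ \sum_iw(x_i)\le1\Big\},\tag{2}$$
where the finite list $(x_i)$ may contain repetitions.

**Theorem 4.** *Let $|\mathcal X|=n\ge2$. Let $d_1,\ldots,d_T$ be martingale differences in $\mathbb R^{\mathcal X}$, on a finite probability space, with $\sum_x|d_t(x)|\le1$. Put $M=\sum_td_t$ and $A(x)=\sum_t|d_t(x)|$. Then*
$$\mathbb E\|M\|\le C\,\Gamma\,(1+\mathbb E\langle w,A\rangle)\log n.$$

The proof uses Maurey's sampling method [13] to replace a description of $M$ by one carrying half as much information. The errors of successive steps are controlled by increments of a single information bottleneck curve [14], whose total height is at most $\log(n+1)$. Multiscale bounds based on mutual information appear, in a different form, in [15].

## III. Proofs of the Main Results

We repeatedly use a standard comparison. If $F$ is convex and the $\eta_i$ are independent and centered with $\mathbb E|\eta_i|\ge2|a_i|$, then
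$$\mathbb EF\Big(\sum_i\sigma_ia_ie_{x_i}\Big)\le\mathbb EF\Big(\sum_i\eta_ie_{x_i}\Big).\tag{3}$$
To see this, let $\sigma_i$ record on which side of its median $\eta_i$ falls, breaking ties so that $\sigma_i$ is uniform. Then $\mathbb E[\eta_i|\sigma_i]=a_i'\sigma_i$ with $a_i'\ge\mathbb E|\eta_i|/2$. Now apply Jensen's inequality, and note that the left side of (3) is even and convex in each $a_i$.

### A. Proof of Theorem 4

**Lemma 1.** *For all points $x_i$ and real numbers $a_i$,*
$$\mathbb E\Big\|\sum_i\sigma_ia_ie_{x_i}\Big\|\le14\,\Gamma\Big[\Big(\sum_iw(x_i)a_i^2\Big)^{1/2}+\sum_iw(x_i)|a_i|\Big].$$

*Proof:* By homogeneity, assume that the bracket equals 1. Let $K_i=\lceil2a_i^2\rceil$ if $|a_i|>1$. Otherwise let $K_i$ be an independent Bernoulli variable with mean $|a_i|$. A sum $\eta_i$ of $K_i$ fresh signs has $\mathbb E|\eta_i|\ge|a_i|$, by Khintchine's inequality in the first case. Moreover $\sum_iw(x_i)\mathbb EK_i\le3$.

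Any list of total weight $W$ splits greedily into at most $1+2W$ lists of weight at most 1. Hence $\mathbb E\|\sum_i\eta_ie_{x_i}\|\le7\Gamma$, and (3) finishes the proof. ∎

We may assume that $\langle w,A\rangle\le1$ always. Indeed, cut time into blocks, ending a block as soon as its contribution to $\langle w,A\rangle$ reaches 1. There are at most $1+\langle w,A\rangle$ blocks, and each contributes at most 2. The special case then applies to half of each block sum, conditionally on the past at the start of the block.

Let $\omega$ be the sample point. A *description* is a finite-valued random variable $U$ obtained from $\omega$ through a channel, and its *rate* is $I(U;\omega)$. Write $M_U=\mathbb E[M|U]$ and $A_U=\mathbb E[A|U]$. We have $|M_U|\le A_U$ coordinatewise, and we read $0/0$ as $0$.

**Lemma 2.** $\ \mathbb E\sum_xM_U(x)^2/A_U(x)\le4I(U;\omega)$.

*Proof:* Fix $\theta\in[-\frac12,\frac12]^{\mathcal X}$. We have $\langle\theta,d_t\rangle^2\le\langle\theta^2,|d_t|\rangle$, and $e^{z-z^2}\le1+z$ for $|z|\le\frac12$. Therefore
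$$\mathbb E\exp\big(\langle\theta,M\rangle-\langle\theta^2,A\rangle\big)\le\mathbb E\prod_t(1+\langle\theta,d_t\rangle)=1.$$
By the variational formula for relative entropy, each value $u$ of $U$ satisfies
$$\langle\theta,M_u\rangle-\langle\theta^2,A_u\rangle\le\mathrm{KL}(P_{\omega|u}\|P_\omega).$$
Choose $\theta=M_u/(2A_u)$ and average over $u$. ∎

Define $Z\in\mathcal X\cup\{*\}$ by $\Pr[Z=x|\omega]=w(x)A(x)$, with the remaining mass on $*$. Let
$$G(k)=\sup\{I(U;Z):\ I(U;\omega)\le k\},$$
where $U$ and $Z$ are independent given $\omega$. Then $G$ is nondecreasing and $0\le G\le\log(n+1)$. The next lemma is the central step.

**Lemma 3.** *Let $U$ have rate at most $k$, and put $b=b(k)=4+G(2k)-G(k/4)$. There is a description $U'$ of rate at most $k/2$, constant if $k<16$, such that*
$$\mathbb E\|M_U\|\le\mathbb E\|M_{U'}\|+C\Gamma\sqrt b.$$

*Proof:* Choose a description $V$ of rate at most $k/4$ with $I(V;Z)\ge G(k/4)-1$, independent of $U$ given $\omega$. Then $W=(U,V)$ has rate at most $2k$, so
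$$I(Z;W|V)=I(Z;W)-I(Z;V)\le b-3.\tag{4}$$
By Jensen's inequality, $\mathbb E\|M_U\|\le\mathbb E\|M_W\|$.

Given $W$, generate independent pairs $(Z_i,\xi_i)$ with fresh randomness, as follows. Draw $Z_i=x$ with probability $w(x)A_W(x)$. Obtain $\xi_i$ by unbiased random rounding of
$$\frac{M_W(x)}{\sqrt{kw(x)}\,A_W(x)}$$
to an adjacent integer. With the remaining probability, set $(Z_i,\xi_i)=(*,0)$. Note that $(W,Z_i)$ has the same law as $(W,Z)$.

Put $\zeta_i=\xi_i\sqrt{k/w(Z_i)}\,e_{Z_i}$, with $\zeta_i=0$ if $Z_i=*$. Then $\mathbb E[\zeta_i|W]=M_W$. Lemma 2 gives $\mathbb E\xi_i^2\le8+\frac14<9$, and hence $H(\xi_i)\le\frac12\log(2\pi e(9+\frac1{12}))<3$. Rounding never reverses a sign, so $\mathbb E\langle w,|\zeta_i|\rangle=\mathbb E\langle w,|M_W|\rangle\le1$. Lemma 1 now yields, for every $m\ge1$,
$$\mathbb E\Big\|\frac1m\sum_{i\le m}\sigma_i\zeta_i\Big\|\le14\,\Gamma\big(3\sqrt{k/m}+1\big).\tag{5}$$

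If $k<4b$, then $\mathbb E\|M_W\|\le\mathbb E\|\zeta_1\|\le C\Gamma\sqrt b$, and we take $U'$ constant. Otherwise let $m=\lfloor k/(4b)\rfloor\ge k/(8b)$ and $U'=(V,Z^m,\xi^m)$. The pairs are independent given $W$, so data processing and (4) give
$$I(U';\omega)\le\frac k4+m\big(I(Z_1;W|V)+H(\xi_1)\big)\le\frac k4+mb\le\frac k2.$$
The average $\hat M=\frac1m\sum_i\zeta_i$ is a function of $U'$, and $M_{U'}=\mathbb E[M_W|U']$. Consequently
$$\mathbb E\|M_W-M_{U'}\|\le2\,\mathbb E\|M_W-\hat M\|\le C\Gamma\sqrt b,$$
by symmetrization given $W$ and (5). ∎

Suppose $U$ has rate at most $2^J$, with $J\ge1$ an integer. Apply Lemma 3 successively with $k=2^J,\ldots,2$. The last description is constant, and $\mathbb EM=0$. The increments of $G$ telescope:
$$\sum_{j=1}^Jb(2^j)\le4J+3\log(n+1).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\|M_U\|\le C\Gamma\sqrt{J(J+\log n)}.\tag{6}$$

Finally take $U=(\lfloor n\sqrt{w(x)}M(x)\rfloor)_{x\in\mathcal X}$. Since $\mathbb E\,w(x)M(x)^2\le\mathbb E\,w(x)A(x)\le1$, we have $H(U)\le Cn\log n$. So (6) holds with $J=O(\log n)$. Lemma 1 gives $\|e_x\|\le28\Gamma\sqrt{w(x)}$, and $|M(x)-M_U(x)|\le1/(n\sqrt{w(x)})$. Thus $\|M-M_U\|\le28\Gamma$, which proves Theorem 4. ∎

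### B. Proof of Theorem 1

The first inequality holds because sequences are trees. For the absolute loss, take
$$\|z\|=\sup_{h,h'\in\mathcal H}\langle h-h',z\rangle,\qquad w\equiv1/T,\qquad d_t=\sigma_te_{x_t}.$$
Then $\langle w,A\rangle=1$, $\Gamma\le2r_T^*$ and $\mathscr R(\mathcal H|\mathbf x)\le\mathbb E\|M\|$, so Theorem 4 applies. When $2T\le n$, the refined factor follows from (6) with $U=\sigma^T$ and $J=\lceil\log_2(2T)\rceil$.

The rest of this subsection concerns log-loss, and we write $r^*=r_T^*(\mathcal H)$. We first treat subclasses on which the likelihood can be linearized. Replacing $h(x)$ by $1-h(x)$ for all $h$ at a point $x$ changes neither regret, so we may assume that any one chosen predictor is at most $1/2$.

Consider $f\in\mathcal C\subset\mathcal H$ with $f\le1/2$. Suppose that $\mathcal X$ is divided into two kinds of points:

- At a *light* point, the values of $\mathcal C$ lie in an interval of length $\delta$.
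- At a *heavy* point, $f\ge1/T$ and $|h-f|\le f/10$ for all $h\in\mathcal C$.

At heavy points define
$$v_h=(h-f)\sqrt{T/f},\qquad u_h=\frac{h-f}{f(1-f)},\qquad w=\frac{\lceil1/f\rceil}T\le\min\Big\{1,\frac2{fT}\Big\}.$$
At light points put $v_h=u_h=0$ and $w=1$. For $\mathcal D\subset\mathcal C$, call the diameter of $\{v_h:h\in\mathcal D\}$ the *width* of $\mathcal D$. Let $\Gamma(\mathcal D)$ be the quantity (2) for the seminorm $\|z\|_{\mathcal D}=\sup_{h,h'\in\mathcal D}\langle u_h-u_{h'},z\rangle$.

**Lemma 4.** *(a) If $\mathcal D$ has width at most $\Delta$, then $\Gamma(\mathcal D)\le C(r^*+\Delta^2)$.*

*(b) Suppose that $\mathcal C$ is a union of $N$ sets of width at most $\Delta$, and that $|v_h|\le B$ for all $h\in\mathcal C$. If $\lambda\ge1$ and $fT\ge4\lambda^2B^2$ at all heavy points, then*
$$r_T^a(\mathcal C)\le T\delta+\frac{\log N}\lambda+4\lambda B^2+C(r^*+\Delta^2)\log n.$$

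*Proof:* (a) Fix $g\in\mathcal D$ and heavy points $x_i$ with $\sum_iw(x_i)\le1$. Repeating each $x_i$ exactly $m_i=Tw(x_i)$ times gives a sequence of length at most $T$. Draw its labels from $p_g$. With $\tilde u_h=(h-g)/(g(1-g))$, we have at heavy points
$$\frac{p_h(y|x)}{p_g(y|x)}=1+(y-g)\tilde u_h,\qquad|\tilde u_h|\le\frac12,\qquad g(1-g)\tilde u_h^2\le\frac{3\Delta^2}T.$$
Let $\eta_i$ be the centered number of ones among the $m_i$ labels of the $i$th block. Jensen's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$ give
$$r^*\ge\mathbb E\sup_{h\in\mathcal D}\sum_i\eta_i\tilde u_h(x_i)-3\Delta^2.$$
At $x_i$ we have $m_ig\in[0.9,2]$ and $g\le0.55$, so $\mathbb E|\eta_i|\ge m_ig(1-g)^{m_i}\ge c$. Also $\tilde u_h$ equals $u_h-u_g$ times a factor that is at least $1/2$ and does not depend on $h$. By (3),
$$\mathbb E\sup_{h\in\mathcal D}\sum_i\sigma_i(u_h-u_g)(x_i)\le C(r^*+\Delta^2).$$
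The left side is half of $\mathbb E\|\sum_i\sigma_ie_{x_i}\|_{\mathcal D}$.

(b) At each light point there is a distribution $q(\cdot|x)$ with $p_h(\cdot|x)\le(1+\delta)q(\cdot|x)$ for all $h\in\mathcal C$. Along a tree, draw labels from $q$ at light points and from $p_f$ at heavy points. Let $d(x,y)=(y-f(x))e_x$ for heavy $x$, and $d(x,y)=0$ otherwise. Put $M=\sum_td(x_t,y_t)$ and $F_{\mathcal D}(z)=\sup_{h\in\mathcal D}\langle u_h,z\rangle$. Then
$$S(\mathcal C|\mathbf x)\le e^{T\delta}\,\mathbb E\exp\max_{\mathcal D}F_{\mathcal D}(M)\le e^{T\delta}\Big(\sum_{\mathcal D}\mathbb Ee^{\lambda F_{\mathcal D}(M)}\Big)^{1/\lambda},\tag{7}$$
where $\mathcal D$ runs over the $N$ sets.

Fix $\mathcal D$. Define $F_T=F_{\mathcal D}$ and $F_{t-1}(z)=\max_x\mathbb E_yF_t(z+d(x,y))$. Then $F_0(0)$ is the largest value of $\mathbb EF_{\mathcal D}(M)$ over all trees. On every tree, $\mathbb E\langle w,A\rangle\le4$ and $\mathbb EF_{\mathcal D}(M)\le\mathbb E\|M\|_{\mathcal D}$. Theorem 4 and part (a) therefore give
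$$F_0(0)\le C(r^*+\Delta^2)\log n.$$
By backward induction, $|F_t(z+e_x)-F_t(z)|\le2B/\sqrt{f(x)T}\le1/\lambda$ at heavy points. So $F_t(z+d(x,y))$ has range at most $1/\lambda$ and variance at most $4B^2/T$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we get for every $x$
$$\mathbb E_ye^{\lambda F_t(z+d(x,y))}\le e^{\lambda F_{t-1}(z)+4\lambda^2B^2/T}.$$
Iterate this along the tree and substitute in (7). ∎

To find such subclasses we use a variant of the covering bound of Rudelson and Vershynin [16]. We include its proof, which follows their idea and the counting method of [17].

**Lemma 5.** *Let $\mathcal V\subset\mathbb R^{\mathcal X}$ have $\mathrm{fat}_\gamma\le d$ and diameter at most $R\gamma$, where $R\ge2$ is an integer. Then $\mathcal V$ is a union of at most $(2nR)^{2d+1}$ sets of diameter at most $C\gamma\log\log(8nR)$.*

*Proof:* Replace each $v$ by $\lfloor v/\gamma\rfloor$. For a subclass $\mathcal W$, let $\Phi(\mathcal W)$ count the pairs $(E,s)$, with $E\subset\mathcal X$ and $s\in\mathbb Z^E$, for which $\mathcal W$ realizes every pattern of strict inequalities $v(x)>s(x)$ or $v(x)<s(x)$ on $E$. For nonempty $\mathcal W$ we have $1\le\Phi(\mathcal W)\le(1+nR)^d$. For every $x$ and every integer $k$,
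$$\Phi(\mathcal W)\ge\Phi(\mathcal W\cap\{v(x)<k\})+\Phi(\mathcal W\cap\{v(x)>k\}).\tag{8}$$
Indeed, a pair counted by both parts does not involve $x$. Its extension by $(x,k)$ is counted by $\mathcal W$ and by neither part.

A *cut* divides $\mathcal W$ into two nonempty parts $\{v(x)\le k\}$ and $\{v(x)>k\}$. Let $a_k$ and $b_k$ be their values of $\Phi$ divided by $\Phi(\mathcal W)$. Call the cut *good* if $a_k^2+b_k^2\le1+\varepsilon$, where $\varepsilon=1/(nR)$.

Suppose that no cut at $x$ is good. By (8), $a_{k-1}+b_k\le1$, so consecutive cuts satisfy
$$a_{k-1}<a_k^2-\varepsilon,\qquad b_k<b_{k-1}^2-\varepsilon.$$
In the middle of the range of $v(x)$, one of $a_{k-1}$ and $b_k$ is at most $1/2$. Moving outward, that quantity would become negative within $\log_2\log_2(nR)+1$ steps. Hence the range has length at most $C\log\log(8nR)$.

Now apply good cuts recursively for as long as possible. The depth is at most $nR$, since a cut reduces the sum of the lengths of the ranges. The final parts have the required diameter. Their number is at most the sum of their values of $\Phi^2$, which is at most $(1+\varepsilon)^{nR}(1+nR)^{2d}$. ∎

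We now prove the theorem, distinguishing two cases according to a small absolute constant $c_0$.

*Case 1: $r^*\le c_0$.* Take $\mathcal C=\mathcal H$ and any $f\in\mathcal H$, with $f\le1/2$. Fix a point and put $s=\max\{1/T,\sqrt{f/T}\}$ there. Repeating this point $T$ times shows that
$$e^{r^*}-1\ge\mathrm{TV}\big(\mathrm{Bin}(T,h),\mathrm{Bin}(T,f)\big)\ge c\min\{1,|h-f|/s\}.$$
For the second inequality, consider the characteristic function $\psi(p)=(1-p+pe^{i/(Ts)})^T$. It satisfies $|\psi'(f)|\ge c/s$ and $|\psi''|\le1/s^2$, which settles small $|h-f|/s$. The distance only increases as $h$ moves further from $f$.

Hence $|h-f|\le Cr^*s$ everywhere. Declare a point heavy if $f\ge1/T$. For small $c_0$, Lemma 4(b) applies with $N=\lambda=1$ and $B,\Delta,T\delta\le Cr^*$. This gives $r_T^a\le Cr^*\log n$.

*Case 2: $r^*>c_0$.* Put $r=1+r^*$. It suffices to show that $r_T^a\le Cr\log n$. Since $r_T^a\le T\log2$, we may assume $T\ge8r$. As in [11], we work on the square-root scale. Let $\phi(p)=\arcsin\sqrt p$, so that two Bernoulli laws have Bhattacharyya coefficient $\cos(\phi(p)-\phi(q))$.

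*Step 1: a bound on shattering.* Let $d=\lceil4r\rceil$, $m=\lfloor T/d\rfloor$ and $\gamma=m^{-1/2}$. Then $T^{-1/2}\le\gamma\le\sqrt{10r/T}$. We claim that $\mathrm{fat}_\gamma(\phi\circ\mathcal H)<d$.

Otherwise, repeat each of $d$ shattered points $m$ times. At the $i$th point, the likelihood ratio test between the parameters $\phi^{-1}(s_i\pm\gamma/2)$ has error probabilities summing to at most $\cos^m\gamma\le e^{-1/2}$. It is a threshold test, so its errors only decrease for parameters further out. For each label sequence, select the predictor that matches the $d$ test outcomes. This gives $S\ge(2-e^{-1/2})^d>e^{d/4}\ge e^r$, a contradiction.

*Step 2: a coarse cover.* We claim that $\phi\circ\mathcal H$ is a union of at most $2e^r$ sets of diameter at most $12n/\sqrt T\le12n\gamma$. This is trivial if $T<n$.

Otherwise repeat every point $\lfloor T/n\rfloor$ times, and let $\hat h$ be the empirical frequencies. We have $(\phi(p)-\phi(q))^2\le2(p-q)^2/(q(1-q))$ for $0<q<1$. So, under $p_h$,
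$$\mathbb E\|\phi\circ\hat h-\phi\circ h\|_\infty^2\le4n^2/T.$$
The distance is thus at most $3n/\sqrt T$ with probability at least $1/2$. These events are disjoint for members of $\phi\circ\mathcal H$ that are more than $6n/\sqrt T$ apart. Such a separated family has at most $2S\le2e^r$ members, and a maximal one proves the claim.

Let $L=C_1\log\log(8n)$, with $C_1$ a sufficiently large absolute constant. By Lemma 5, $\mathcal H$ is a union of at most $e^{Cr\log n}$ subclasses $\mathcal C$ such that $\phi\circ\mathcal C$ has diameter at most $\frac L3\sqrt{r/T}$. The Shtarkov sum is subadditive in the class, so it remains to show that $r_T^a(\mathcal C)\le Cr\log n$.

*Step 3: a fine cover.* Pick $f\in\mathcal C$ and arrange that $f\le1/2$. This preserves the diameter, since $\phi(1-p)=\pi/2-\phi(p)$. Declare a point heavy if $fT\ge L^{16}r$. Since $|\sqrt h-\sqrt f|\le\frac L3\sqrt{r/T}$, we are in the setting of Lemma 4, with
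$$T\delta=4L^{16}r,\qquad B=L\sqrt r.$$
Part (a) gives $\Gamma(\mathcal C)\le CL^2r$. A second cover will remove the factor $L^2$.

Suppose that $\{v_h:h\in\mathcal C\}$ shatters $D$ points at scale $\gamma'=\sqrt r/L$. These points are heavy, and at each of them $v_h=au_h$ with $a=(1-f)\sqrt{fT}$. Here $wa^2\le2$ and $wa\le2/(L^8\sqrt r)$. By Lemma 1,
$$\frac{D\sqrt r}L\le CL^2r\Big(\sqrt D+\frac D{L^8\sqrt r}\Big),$$
with $C$ independent of $C_1$. For large $C_1$ this implies $D\le CL^6r$.

The class $\{v_h\}$ has diameter at most $2L^2\gamma'$. By Lemma 5, $\mathcal C$ is a union of $N$ sets of width $\Delta\le C\sqrt r$, with $\log N\le CL^6r\log n$. Lemma 4(b) applies with $\lambda=L^6$ and gives
$$r_T^a(\mathcal C)\le4L^{16}r+4L^8r+Cr\log n.$$
As $L^{16}=O(\log n)$, the proof is complete. ∎

### C. Proof of Theorem 2

We first work with independent standard Gaussians $g$. A *system* is a finite set $\mathcal X$, divided into nonempty layers $\mathcal X_1,\ldots,\mathcal X_\tau$, together with a finite class $\mathcal V\subset\mathbb R^{\mathcal X}$. Let $\beta=\max_{v,x}|v(x)|$ and
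$$a=\frac1{\sqrt\tau}\sup\mathbb E\max_{v\in\mathcal V}\sum_{t\le\tau}g_tv(x_t),\qquad b=\sup_\mu\mathbb E\max_{v\in\mathcal V}\sum_xg_x\sqrt{\mu(x)}\,v(x).$$
The first supremum is over strategies that choose $x_t\in\mathcal X_t$ from $g^{t-1}$. The second is over probability vectors $\mu$.

We compose a system with itself so that $a$ doubles while $b$ barely changes. The inner copies are active only at features that carry the correct code symbols of earlier outer predictors. An adaptive adversary can supply these symbols, whereas a fixed design can serve only a short list of outer predictors.

**Lemma 6.** *Suppose $\log|\mathcal V|\le3\tau/2$, and let $p\ge2$ be an integer. There is a system with*
$$\tau'=p\tau^2,\qquad|\mathcal X'|\le e^{10p^2}|\mathcal X|^2,\qquad\log|\mathcal V'|\le p(\tau+1)\log|\mathcal V|,$$
$$\beta'\le2\beta/\sqrt p,\qquad a'\ge2a,\qquad b'\le(1+2/\sqrt p)\,b+4\beta.$$

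*Proof:* Let $q=\lceil e^{8p}\rceil$. Choose a code $\chi:\mathcal V\to[q]^\tau$ in which the words of distinct predictors agree in at most $\tau/(2p)$ positions. A random code fails with probability at most $|\mathcal V|^22^\tau q^{-\tau/(2p)}<1$. For a prefix $v^{j-1}=(v_1,\ldots,v_{j-1})$, write $\chi_t(v^{j-1})=(\chi_t(v_1),\ldots,\chi_t(v_{j-1}))$.

The new points are $z=(j,x,s,x')$, where $j\in[p]$, $x\in\mathcal X_t$, $s\in[q]^{j-1}$ and $x'\in\mathcal X_{t'}$. Such a point lies in layer $(j,t,t')$, and the layers are ordered lexicographically. Each choice of members $(v_j)_j$ and $(v_{j,t})_{j,t}$ of $\mathcal V$ defines the function
$$z\mapsto\frac{v_j(x)}{\sqrt p}+\frac{1\{s=\chi_t(v^{j-1})\}\,v_{j,t}(x')}{\sqrt{p\tau}}.\tag{9}$$
The bounds on the sizes and on $\beta'$ are immediate.

*The adaptive value.* Within each block $(j,t)$, choose $x'$ by the old strategy. Choose $x$, constant over the block, by running the old strategy on the normalized sums of the Gaussians in blocks $(j,1),\ldots,(j,t-1)$. Let $v_{j,t}$ and $v_j$ be the maximizers in these games. The prefix $v^{j-1}$ is known when phase $j$ begins, so we can always play $s=\chi_t(v^{j-1})$. Each term of (9) then contributes $a$.

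*The fixed design value.* Fix $\mu$, with marginals $\mu_j$, $\mu_{j,t}$ and $\mu_{j,t,s}$. Define
$$O_j(v)=\sum_{z\text{ with index }j}g_z\sqrt{\mu(z)}\,v(x),\qquad X_{j,t,s}=\max_{v\in\mathcal V}\sum_{z\text{ with indices }j,t,s}g_z\sqrt{\mu(z)}\,v(x').$$
Then $O_j^*=\max_vO_j(v)$ has mean at most $b\sqrt{\mu_j}$, and $X_{j,t,s}$ has mean at most $b\sqrt{\mu_{j,t,s}}$. By the Gaussian Poincaré inequality, their variances are at most $\beta^2\mu_j$ and $\beta^2\mu_{j,t,s}$. In particular,
$$\mathbb E\max_s|X_{j,t,s}-\mathbb EX_{j,t,s}|\le\beta\sqrt{\mu_{j,t}}.$$
Since $\sum_{j,t}\sqrt{\mu_{j,t}}\le\sqrt{p\tau}$, the value of $\mu$ is at most
$$\beta+\frac1{\sqrt p}\,\mathbb E\max_{v^p}\sum_j\big[O_j(v_j)+b\Lambda_j(v^{j-1})\big],\qquad\Lambda_j(\pi)=\frac1{\sqrt\tau}\sum_t\sqrt{\mu_{j,t,\chi_t(\pi)}}.\tag{10}$$

Here $\Lambda_j(\pi)$ is the inner product of $(\sqrt{\mu_{j,t,s}})_{t,s}$ with a unit vector determined by $\pi$, so $\Lambda_j\le\sqrt{\mu_j}$. The unit vectors of distinct prefixes have inner products at most $1/(2p)$. Call a prefix $\pi$ of length $j-1$ *favored* if $j=1$ or $\Lambda_j(\pi)>\sqrt{\mu_j/p}$. If there are $K\ge1$ favored prefixes of a given positive length, summing their unit vectors gives $K^2/p<K+K^2/(2p)$. Thus $K<2p$, and there are at most $2p^2$ favored prefixes in total.

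Given $v^p$, let $i\le p$ be the largest index for which $v^{i-1}$ is favored. The sum in (10) is at most
$$\sum_{j<i}O_j(v_j)+\sum_{j\ge i}O_j^*+b\sum_{j\le i}\sqrt{\mu_j}+b\sum_{j>i}\sqrt{\mu_j/p}\ \le\ Y+\sum_j|O_j^*-\mathbb EO_j^*|+b(\sqrt p+2),$$
where $Y$ is the maximum of the first sum over all favored prefixes. It is a maximum of at most $2p^2$ centered Gaussians of variance at most $\beta^2$. Hence $\mathbb EY\le\beta\sqrt{2\log(2p^2)}\le2\beta\sqrt p$. The deviations have total mean at most $\beta\sqrt p$. Substituting in (10) gives the bound on $b'$. ∎

Start with one point and $\mathcal V=\{-1,1\}$, and apply Lemma 6 with $p=16l^4$ at step $l=1,2,\ldots$. Its hypothesis persists, because
$$\frac{\log|\mathcal V|}\tau\le\log2\prod_{l\ge0}(1+16^{-l})<\frac32.$$
After $l$ steps we have $\beta\le2^{-l}$, $a\ge2^l\sqrt{2/\pi}$, $b\le C$ and $\log|\mathcal X|\le C2^l$. For large $n$ this gives a system on at most $n^{1/4}$ points with $a\ge c\log n$, $b\le C$ and $\beta\le1$.

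Take $k$ disjoint copies, with an independent choice of predictor on each, and divide all values by $\sqrt k$. The bounds on $a$ and $b$ persist, and now $\beta\le k^{-1/2}$ and $\tau\le\sqrt n$. Enlarge the domain to $n$ points by adding points where all predictors vanish.

By (3), every sequence of length $T$ has $\mathscr R(\mathcal V|\mathbf x)\le C\sqrt T$. For the lower bound, let $m=\lfloor T/\tau\rfloor\ge\tau$. By the $L_1$ Berry–Esseen bound, a normalized sum of $m$ signs can be coupled to a Gaussian with mean absolute error at most $C/\sqrt m$. Run the adaptive strategy on the coupled Gaussians, repeating each point $m$ times. Fixing the auxiliary randomness gives a tree with
$$\mathscr R(\mathcal V|\mathbf x)\ge\sqrt{m\tau}\,\big(a-C\sqrt{\tau/m}\big)\ge c\sqrt T\log n.$$

Finally let $\varepsilon=k/(2\sqrt T)$ and $\mathcal H=\{(1+\varepsilon v)/2:v\in\mathcal V\}$. Then $\varepsilon\beta\le1/2$ and $T\varepsilon^2\beta^2\le k/4$. The claim for absolute loss follows from $\mathscr R(\mathcal H|\mathbf x)=\frac\varepsilon2\mathscr R(\mathcal V|\mathbf x)$. For log-loss,
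$$S(\mathcal H|\mathbf x)=\mathbb E\max_v\prod_t(1+\varepsilon\sigma_tv(x_t)).$$
On every tree, Jensen's inequality gives $\log S\ge\varepsilon\mathscr R(\mathcal V|\mathbf x)-k/4$. On every sequence, the bounded differences inequality gives $\log S\le\varepsilon\mathscr R(\mathcal V|\mathbf x)+k/8$. ∎

### D. Proofs of the Corollaries and Theorem 3

We use a noisy version of bisection. Suppose that a class contains predictors $h_1,\ldots,h_{2^D}$ with $h_\theta(z_i)=\alpha_i1\{i\ge\theta\}$ at points $z_1,\ldots,z_{2^D-1}$, where $\alpha_i\ge1/(2k)$. Present the middle point $k$ times. If all the labels are zero, continue with the half of the predictors that vanish there. Otherwise continue with the other half. The two events have probabilities $1$ and at least $1-e^{-1/2}$ under the respective halves. Hence, under log-loss,
$$r_{kD}^a\ge D\log(2-e^{-1/2})\ge D/4.\tag{11}$$

*Proof of Corollary 1:* Map each $x$ to a point $\bar x$ of a minimal $\delta$-net. For absolute loss this changes $\mathscr R$ by at most $T\delta$. For log-loss,
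$$p_h(y|x)\le(1+2\delta)\,p_{\tilde h}(y|\bar x),\qquad\tilde h=\frac{h+\delta}{1+2\delta}.$$
The predictor $\tilde h$ is $h$ followed by a binary symmetric channel, and such a channel does not increase a fixed design Shtarkov sum. Theorem 1 on the net now gives (1). Taking $\delta=1/T$ shows that (ii) implies (i).

Conversely, suppose $N(1/k)\ge2^D$ for integers $1\le D\le k$. Choose $2^D-1$ points $z_i$ at mutual distances greater than $1/k$, and let
$$h_\theta(x)=\sum_{i\ge\theta}\Big(\frac1{2k}-\mathrm{dist}(x,z_i)\Big)_+.$$
The summands have disjoint supports, so each $h_\theta$ is 1-Lipschitz. The class has at most $T+1$ restrictions to any $T$ points, and therefore $r_T^*\le\log(T+1)$. With $T=k^2$, (i) and (11) give $D=O((\log k)^{\kappa+1})$. For large $k$ this rules out $D=k$, so $\log N(1/k)=O((\log k)^{\kappa+1})$. This proves (ii). ∎

*Proof of Corollary 2:* By [10, Theorem 3.1], for every $k$ the smoothed regret is at most $T^2(1-s)^k$ plus the largest sequential regret on a subset of at most $kT$ features. Take $k=\lceil2s^{-1}\log(2T)\rceil$ and apply Theorem 1. ∎

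*Proof of Theorem 3:* Let $\mathcal X$ consist of the positive integers and the dyadic rationals in $(0,1)$. Write $2^{j(z)}$ for the reduced denominator of a dyadic point $z$. For $\epsilon\in\{-1,1\}^{\mathbb N}$ and $\theta\in[0,1]$, define
$$h_{\epsilon,\theta}(i)=\frac12+\frac{\epsilon_i}{4i},\qquad h_{\epsilon,\theta}(z)=\frac{1\{z\ge\theta\}}{j(z)}.$$
The integers up to $1/(2\gamma)$ are $\gamma$-shattered. A $\gamma$-shattered tree can use only these integers and the points with $j(z)\le1/\gamma$. The class has at most $2^{3/(2\gamma)}$ restrictions to these points, while a shattered tree of depth $D$ requires $2^D$. Hence
$$\lfloor1/(2\gamma)\rfloor\le\mathrm{fat}_\gamma\le\mathrm{sfat}_\gamma\le3/(2\gamma).$$

Consider a sequence in which the integer $i$ appears $m_i$ times. Its Shtarkov sum factorizes over the integers and the dyadic part. By the Pinsker and Cauchy–Schwarz inequalities, splitting the sum at $i=T^{1/3}$,
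$$\log S\le\log(T+1)+\sum_i\min\{1,C\sqrt{m_i}/i\}=O(T^{1/3}).$$
On the other hand, (11) applies to the points with $j(z)\le D$, where $k=D=\lfloor\sqrt T\rfloor$. It gives $r_T^a\ge\lfloor\sqrt T\rfloor/4$. ∎

## References

[1] C. Wu, M. Heidari, A. Grama, and W. Szpankowski, "Sequential vs. fixed design regrets in online learning," in *IEEE International Symposium on Information Theory*, 2022.

[2] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, vol. 23, 1987.

[3] M. Drmota and W. Szpankowski, "Precise minimax redundancy and regret," *IEEE Trans. Inf. Theory*, vol. 50, pp. 2686–2707, 2004.

[4] P. Jacquet, G. Shamir, and W. Szpankowski, "Precise minimax regret for logistic regression with categorical feature values," in *Algorithmic Learning Theory*, pp. 755–771, 2021.

[5] A. Rakhlin, K. Sridharan, and A. Tewari, "Online learning via sequential complexities," *J. Mach. Learn. Res.*, vol. 16, pp. 155–186, 2015.

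[6] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] A. Block, Y. Dagan, N. Golowich, and A. Rakhlin, "Smoothed online learning is as easy as statistical learning," arXiv:2202.04690, 2022.

[8] A. Block, Y. Dagan, and A. Rakhlin, "Majorizing measures, sequential complexities, and online learning," arXiv:2102.01729, 2021.

[9] B. Bilodeau, D. Foster, and D. Roy, "Tight bounds on minimax regret under logarithmic loss via self-concordance," in *International Conference on Machine Learning*, pp. 919–929, 2020.

[10] A. Bhatt, N. Haghtalab, and A. Shetty, "Smoothed analysis of sequential probability assignment," arXiv:2303.04845, 2023.

[11] Z. Jia, Y. Polyanskiy, and A. Rakhlin, "On the minimax regret of sequential probability assignment via square-root entropy," arXiv:2503.17823, 2025.

[12] Z. Liu, I. Attias, and D. M. Roy, "Sequential probability assignment with contexts: Minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood," arXiv:2410.03849, 2024.

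[13] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," in *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[14] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Allerton Conference on Communication, Control, and Computing*, 1999.

[15] A. R. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," in *Advances in Neural Information Processing Systems*, 2018.

[16] M. Rudelson and R. Vershynin, "Combinatorics of random processes and sections of convex bodies," *Annals of Mathematics*, vol. 164, pp. 603–648, 2006.

[17] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Inventiones Mathematicae*, vol. 152, pp. 37–55, 2003.
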